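# Basic LP Integrality Gaps Survive Linearly Many Lasserre Rounds for Min-CSPs with Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimization constraint satisfaction problems over a fixed finite language that contains a soft equality constraint. Examples include MULTIWAY CUT with $k$ terminals, and METRIC LABELING and 0-EXTENSION over any fixed finite metric. For every such problem, each ratio below the integrality gap of the basic LP remains an integrality gap after $\Omega(n)$ rounds of the Lasserre hierarchy. Under the Exponential Time Hypothesis, achieving such a ratio takes time $2^{n/\mathrm{polylog}\, n}$. As a special case of the construction, there are $n$-point negative type metrics of arbitrarily large constant $\ell_1$-distortion whose sub-metrics on $\Omega(n)$ points all embed isometrically into $\ell_1$.

We also show where this method stops. A bounded-radius gadget reduction from a high-girth system of pairwise independent constraints cannot give a MAXIMUM CUT gap stronger than $(1-\varepsilon,\,1-O(\varepsilon\log(1/\varepsilon)))$.

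## 1 Introduction

Khot and Saket [KS09] asked whether relaxations of cut problems improve when the solution must be a true distribution over cuts on every set of $t$ vertices. They showed that SDP gaps for MAXIMUM CUT and SPARSEST CUT survive for $t=(\log\log\log n)^{1/6}$. They expected the phenomenon to extend to general constraint satisfaction problems, and they pointed to the Lasserre hierarchy as the next challenge.

Since $n$ rounds solve any instance exactly, the strongest possible statement of this kind is that a basic relaxation is as good as $o(n)$ rounds of Lasserre. We prove that statement for a broad class of cut and labeling problems.

**Min-CSPs with Equality**

In a Min-CSP one labels variables so as to minimize a sum of local costs. The problem *has equality* if some allowed binary cost is zero on equal labels and is positive and finite on unequal labels. The basic LP chooses a distribution for each constraint, subject to agreement on single variables.

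**Theorem (Informal).** *Fix a finite Min-CSP language with equality, and a ratio $\rho$ below the integrality gap of its basic LP. Then $\Omega(n)$ rounds of Lasserre have integrality gap at least $\rho$. Under the Exponential Time Hypothesis (ETH), a $\rho$-approximation requires time $2^{n/\mathrm{polylog}\, n}$.*

Solving the LP estimates the optimum to within the integrality gap, so the threshold is exact. Some instances of the theorem follow.

- For MULTIWAY CUT with $k$ terminals, the threshold is the gap of the Călinescu–Karloff–Rabani relaxation [CKR00]. A recent lower bound on this gap, as $k$ grows, is $1.2325$ [CM26].
- For METRIC LABELING and 0-EXTENSION over a fixed finite metric, it is the gap of the earthmover LP. On the uniform metric this gap tends to $2$ as the number of labels grows, matching the algorithm of Kleinberg and Tardos [KT02].
- For MIN UNCUT, a path of two edges simulates equality. The LP gap is infinite, so every constant ratio is excluded.

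**Local $\ell_1$-Embeddability**

If every $t$-point subset of an $n$-point metric embeds isometrically into $\ell_1$, then the whole metric embeds with distortion $O(\log(2n/t))$ [CMM10]. The Boolean case of our construction shows that $t=\Omega(n)$ is also necessary for a constant bound, even for metrics of negative type.

**MAXIMUM CUT**

On graphs with a cut of value $1-\varepsilon$, the Goemans–Williamson algorithm [GW95] achieves $1-O(\sqrt\varepsilon)$. This is optimal in polynomial time under the Unique Games Conjecture [KKMO07]. It is natural to hope that a better gadget would carry this gap to linearly many rounds. We show that no gadget of the kind used here can do so.

**Theorem (Informal).** *Suppose a MAXIMUM CUT instance is built by bounded-radius gadgets from a high-girth system of pairwise independent constraints, and has value $1-\varepsilon$ under the natural local distributions. Then it has a true cut of value $1-O(\varepsilon\log(1/\varepsilon))$, however unsatisfiable the system is.*

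We do not decide whether the Goemans–Williamson ratio survives $\Omega(n)$ rounds. We also prove nothing about SPARSEST CUT with uniform demands.

**Inapproximability via Unique Games**

Assuming the Unique Games Conjecture, the LP threshold was identified in polynomial time by Manokaran, Naor, Raghavendra and Schwartz [MNRS08] for the metric problems above. Ene, Vondrák and Wu [EVW13] extended this to Min-CSPs with equality. These are the closest earlier results. Recent preprints [OAI26] announce a proof of the conjecture, as well as direct constant-factor NP-hardness for MIN UNCUT and uniform SPARSEST CUT. We do not use them.

The standard route through Unique Games cannot give our bounds. It needs completeness tending to $1$, and games of completeness $1-\varepsilon$ can be handled in time $\exp(n^{\varepsilon^{\Omega(1)}})$ [ABS15]. Under ETH, the exponent of such a reduction must therefore grow as the threshold is approached. Our reduction starts from bounded-degree two-prover games and increases their size by only a constant factor.

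**Other Hierarchy Lower Bounds**

Raghavendra and Steurer [RS09] obtained gaps for the hierarchy of [KS09] for all CSPs, and the short code [BGH+15] raised the number of rounds to $\exp((\log\log n)^{\Omega(1)})$. For Sherali–Adams without the SDP, see [CMM09, GT18]. Linear-round Lasserre gaps are known for predicates that support pairwise independence [Gri01, Sch08, Tul09, KMOW17]. Thapper and Živný [TZ18] characterized the languages that need linearly many rounds to be solved *exactly*.

## 2 Overview of Our Construction

**High level strategy**

Write the LP solution of a gap instance with common denominator $R$. A uniformly random element of $[R]$ then specifies a sample from each local distribution.

We build a graph on which the permutations of $[R]$ act. A satisfying assignment of the source game labels this graph by $[R]$, respecting the action and cutting little capacity. If the game has small value, every cheap labeling is instead nearly *invariant* under the action. We place one copy of the graph on each variable of the gap instance. Labelings of the first kind cost about the LP value, and invariant ones cost at least the integral optimum. This last step follows the symmetry-gap viewpoint of [EVW13].

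**A chain of balls**

Take a random walk $v_0,\dots,v_L$ in the game. As in Dinur's graph powering [Din07], let $\Omega_j$ be the set of satisfying labelings of a ball around $v_j$. The radii grow with $j$, so the balls are nested.

For a set $I$ of $d$ levels, we add independent random $\mathbb R^R$-valued tables on the sets $\Omega_i$, $i\in I$, and divide by $\sqrt d$. Taking the largest coordinate gives a function into $[R]$, which is a vertex of our graph.

**Decoding**

After smoothing, a cheap cut has a gradient of bounded $\ell_1$-norm. This has two consequences. If the cut depends noticeably on the tables, some labeling of the smallest ball is influential. Also, replacing any one level of $I$ changes the smoothed cut by $O(1/\sqrt d)$, so that labeling stays influential.

The Loomis–Whitney inequality then finds one labeling that is influential for many interleaved sets $I$. A Ramsey argument transfers this agreement to two sets, one lying entirely below the other. Those sets can be handled by provers at opposite ends of one edge of the walk, which contradicts the small value of the game.

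**Organization of the paper**

Section 3 gives definitions and formal statements. Section A supplies the source games, and Section B proves three auxiliary lemmas. Section C constructs the graph, and Section D computes the gap. Section E proves the limitation for MAXIMUM CUT.

## 3 Preliminaries

**Definition 1.** A *language* $\Gamma$ over a finite domain $D$ is a finite set of functions $\phi:D^k\to\mathbb Q_{\ge0}\cup\{\infty\}$. An instance $J$ is a list of constraints $C$, each with a positive rational weight $w_C$, a function $\phi_C\in\Gamma$, and a tuple of distinct variables. $\mathrm{OPT}(J)$ is the least total weighted cost of an assignment. The language *has equality* if it contains a binary function $e$ with $e(a,a)=0$, and $0<e(a,b)<\infty$ for $a\ne b$.

**Definition 2.** A *game* $\Psi$ is a regular bipartite multigraph with a finite alphabet for each side and a relation on each edge. Its value $\mathrm{val}(\Psi)$ is the largest fraction of edges satisfied by a labeling.

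### 3.1 Relaxations

The *basic LP* chooses a distribution $p_i$ on $D$ for each variable, and for each constraint a distribution $p_C$ with marginals $p_i$. It minimizes $\sum_C w_C\,\mathbb E_{p_C}[\phi_C]$, with the convention $0\cdot\infty=0$. Its value is $\mathrm{LP}(J)$.

A $t$-junta is a function of at most $t$ variables. A *$t$-round Lasserre solution* is a linear functional $\tilde{\mathbb E}$ on the span of the $2t$-juntas such that $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[h^2]\ge0$ for every $h$ in the span of the $t$-juntas.

On any $t$ variables, such a functional is a true probability distribution. Its cost is computed from these distributions, and the least cost is $\mathrm{Las}_t(J)$. This relaxation includes the SDP with $t$ Sherali–Adams rounds studied in [KS09].

### 3.2 Our Results

**Theorem 1.** *Let $\Gamma$ have equality. Let $J$ be an instance and $c,s$ rationals with $\mathrm{LP}(J)<c<s<\mathrm{OPT}(J)$. There are constants $\delta>0$ and $K$, depending on $\Gamma,J,c,s$, such that:*

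*(a) For every sufficiently large $n$ there is an $n$-variable instance $J'$ over $\Gamma$ with $\mathrm{Las}_{\lfloor\delta n\rfloor}(J')\le c$ and $\mathrm{OPT}(J')\ge s$.*

*(b) A polynomial-time reduction maps 3SAT formulas of size $m$ to instances over $\Gamma$ with $O(m\log^K m)$ variables and constraints. The optimum is at most $c$ if the formula is satisfiable, and at least $s$ otherwise. Under ETH, the two cases cannot be distinguished on $n$ variables in time $2^{n/\log^{K+1}n}$.*

**Corollary 2.** *For every $C$ there is $\delta>0$ such that the following holds for all large $n$. Some $n$-point negative type metric has $\ell_1$-distortion greater than $C$, while all its sub-metrics on at most $\delta n$ points embed isometrically into $\ell_1$.*

The proofs use Ramsey's theorem, and the resulting $\delta$ is extremely small.

For the last result, a *pairwise independent system* is a set of constraints on variables with a common finite alphabet. Each constraint carries a distribution on its satisfying assignments whose coordinates are uniform and pairwise independent.

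Two variables are adjacent if they share a constraint. The ball $B(v,r)$ consists of the constraints containing a variable at distance less than $r$ from $v$, together with their variables. A *tree* is a single variable, or a set of constraints, with all their variables, whose incidence graph is a tree.

The *tree distribution* samples a root variable uniformly, and then samples each constraint conditioned on its parent variable. It does not depend on the root, and it restricts to the tree distribution on every subtree.

**Theorem 3.** *Take a pairwise independent system in which all balls of radius $2r$ are trees. Let $H$ be a graph with edge weights summing to $1$, in which each vertex $u$ carries a $\pm1$-valued function $f_u$ of a nonempty set $S_u$ of variables. Suppose that for every edge $uu'$, the set $S_u\cup S_{u'}$ lies in a ball of radius $r$.*

*If the weighted average over edges of $\Pr[f_u=f_{u'}]$ under the tree distributions is at most $\varepsilon\le\frac12$, then $H$ has a cut of weight $1-O(\varepsilon\log(1/\varepsilon))$. The implied constant is absolute.*

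## References

[ABS15] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.

[ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[BGH+15] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 2015.

[BMV25] M. Bafna, D. Minzer, N. Vyas, with an appendix by Z. Yun. Quasi-linear size PCPs with small soundness from HDX. *STOC*, 2025. arXiv:2407.12762.

[CHV20] E. Csóka, V. Harangi, B. Virág. Entropy and expansion. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[CKR00] G. Călinescu, H. Karloff, Y. Rabani. An improved approximation algorithm for multiway cut. *JCSS*, 2000.

[CL12] D. Cordero-Erausquin, M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. *GAFA Seminar Notes*, 2012.

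[CM26] D. Chakarov, Y. Makarychev. An integrality-gap lower bound of 1.2325 for minimum multiway cut. arXiv:2611.06957.

[CMM09] M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.

[CMM10] M. Charikar, K. Makarychev, Y. Makarychev. Local global tradeoffs in metric embeddings. *SIAM J. Comput.*, 2010.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[EVW13] A. Ene, J. Vondrák, Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. *SODA*, 2013.

[Gri01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.

[GT18] M. Ghosh, M. Tulsiani. From weak to strong linear programming gaps for all constraint satisfaction problems. *Theory of Computing*, 2018.

[GW95] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

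[IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[Kal07] N. Kalton. Coarse and uniform embeddings into reflexive spaces. *Quart. J. Math.*, 2007.

[KKL88] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[KKMO07] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[KM81] J.-L. Krivine, B. Maurey. Espaces de Banach stables. *Israel J. Math.*, 1981.

[KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[KS09] S. Khot, R. Saket. SDP integrality gaps with local $\ell_1$-embeddability. *FOCS*, 2009.

[KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

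[MNRS08] R. Manokaran, J. Naor, P. Raghavendra, R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*, 2008.

[OAI26] OpenAI. The Unique Games theorem; Constant-factor hardness of Min-UnCut; Constant-factor hardness of uniform sparsest cut. Preprints, github.com/openai/math, 2026.

[RS09] P. Raghavendra, D. Steurer. Integrality gaps for strong SDP relaxations of unique games. *FOCS*, 2009.

[Sch08] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

[Tul09] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. *STOC*, 2009.

[TZ18] J. Thapper, S. Živný. The limits of SDP relaxations for general-valued CSPs. *ACM Trans. Comput. Theory*, 2018.

## A The Source Games

**Lemma 4.** *For every $\eta>0$ there is a polynomial-time reduction from 3SAT formulas of size $m$ to games with $O(m\log^K m)$ vertices. The exponent $K$, the degree and the alphabets depend only on $\eta$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\eta$.*

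**Proof.** Theorem 1.2 of [BMV25] gives a bipartite instance with $m\log^K m$ edges, alphabets of constant size at most $q$, completeness $1$ and soundness $\eta/2$. It remains to make the graph regular of constant degree.

For each vertex $u$, put a $d_0$-regular multigraph with second singular value at most $\lambda$ on the set of edges at $u$. Such multigraphs are constructible in every size, with $d_0$ depending only on $\lambda$. The new vertices are the incident pairs $(u,e)$. For each old edge $e=uv$, each neighbor $e_1$ of $e$ at $u$, and each neighbor $e_2$ of $e$ at $v$, join $(u,e_1)$ to $(v,e_2)$ with the relation of $e$. The result is $d_0^2$-regular, and satisfiability is preserved.

Given a new labeling, let $p_u$ be the distribution of labels over all copies of $u$, and $p_{u,e}$ the distribution over the neighbors of $(u,e)$. Expansion gives $\mathbb E_{e\ni u}\|p_{u,e}-p_u\|_2^2\le\lambda^2$. Comparing with the random labeling that draws each $u$ from $p_u$, the new value is at most $\eta/2+\lambda\sqrt q$. Take $\lambda=\eta/(2\sqrt q)$. ∎

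The next lemma is a standard application of the method of [Gri01, Sch08, Tul09].

**Lemma 5.** *For every $\eta>0$ there is $\delta_1>0$ such that, for all large $N$, some game on $2N$ vertices has value at most $\eta$ and a $\lfloor\delta_1N\rfloor$-round Lasserre solution satisfying every edge with probability $1$. Its degree and alphabets depend only on $\eta$.*

**Proof.** Let $q$ be a power of two. Left vertices $u\in[N]$ are labeled by affine functions $\ell_u:\mathbb F_q\to\mathbb F_q$, and right vertices $v\in[N]$ by elements $y_v\in\mathbb F_q$. Choose independent random permutations $\sigma_a$ of $[N]$ and uniform elements $b_{u,a}\in\mathbb F_q$. For each $u$ and each $a\in\mathbb F_q$, impose
$$\ell_u(a)+y_{\sigma_a(u)}=b_{u,a}.$$
For any fixed graph, a union bound shows that the value exceeds $\eta$ with probability at most $(q^3\,2^q\,q^{-\eta q})^N$. This is $o(1)$ once $q$ is large.

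For small $\delta_0$, the probability that some $k\le\delta_0N$ vertices span more than $12k/11$ edges is at most
$$\sum_{1\le k\le\delta_0N}(2eN/k)^k\,2^{qk}\,(k/N)^{12k/11}\le\tfrac13 .$$
Fix an instance for which neither bad event occurs.

Consider a linear combination, with nonzero coefficients, of $T\le\delta_0N$ left-hand sides. Its edges touch at least $11T/12$ vertices. A right vertex can cancel only if it meets at least two of these edges, and a left vertex only if it meets at least three. So the combination involves at least $11T/12-T/2-T/3=T/12$ vertices.

Put $t=\lfloor\delta_0N/72\rfloor$. Call a linear form $\chi$ on at most $2t$ vertices *derivable* if it is a combination of at most $24t$ left-hand sides. In that case set $\tilde{\mathbb E}[(-1)^{\mathrm{Tr}\chi}]=(-1)^{\mathrm{Tr}\,b}$, where $b$ is the same combination of right-hand sides. Otherwise set it to $0$.

By the previous paragraph, derivations are unique. Moreover, a sum of two derivable forms is derivable whenever it involves at most $2t$ vertices. Thus "$\chi+\chi'$ is derivable" is an equivalence relation on forms involving at most $t$ vertices. The moment matrix is block diagonal over the classes, and each block is $zz^{\mathsf T}$ for a sign vector $z$. Hence it is positive semidefinite. Every multiple of a single equation is derivable, so every edge holds with probability $1$. ∎

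## B Three Auxiliary Lemmas

### B.1 An influential block

Consider independent standard Gaussian variables, split into a block $\xi$ and blocks $z_y$, $y\in Y$. Expand $h(\xi,z)$ in the orthonormal Hermite basis. For a multi-index $\alpha$, let $|\alpha|$ be its total degree and $\alpha(y)$ its degree in the block $z_y$. Define
$$w_h(y)=\sum_{\alpha\ne0}\hat h(\alpha)^2\,\frac{\alpha(y)}{|\alpha|}.$$
Then $\sum_yw_h(y)\le\|h\|_2^2$. The map $h\mapsto\sqrt{w_h(y)}$ is a seminorm bounded by $\|h\|_2$, so
$$\Big|\sqrt{w_h(y)}-\sqrt{w_{h'}(y)}\Big|\le\|h-h'\|_2. \tag{1}$$

The following is a block version of the hypercontractive argument of [KKL88]; compare [CL12].

**Lemma 6.** *For all $\varepsilon,\Lambda>0$ there is $\tau>0$ with the following property. Let $h$ be Lipschitz with values in $[0,1]$, and suppose*
$$\mathbb E_\xi\mathrm{Var}_z(h)\ge\varepsilon,\qquad \mathbb E|\nabla_\xi h|\le\Lambda,\qquad \sum_y\mathbb E|\nabla_yh|\le\Lambda .$$
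*Then $w_h(y)\ge\tau$ for some $y$.*

**Proof.** Let $T_t$ be the Ornstein–Uhlenbeck semigroup. We use three standard facts:

- $|\nabla T_uh|\le(2u)^{-1/2}$ pointwise;
- $|\nabla_yT_tg|\le T_t|\nabla_yg|$;
- $\|T_tg\|_r\le\|g\|_2$ for $r=1+e^{2t}$.

Since $\mathbb E|\nabla h|\le2\Lambda$,
$$\sum_\alpha(1-e^{-4t|\alpha|})\hat h(\alpha)^2=\int_0^{4t}\mathbb E\langle\nabla h,\nabla T_uh\rangle\,du\le2\Lambda\sqrt{8t}.$$
Choose $t$ so that the right side equals $\varepsilon/2$, and put $H_y=|\nabla_yT_{2t}h|$. The multi-indices of positive degree in $z$ carry weight at least $\varepsilon$. Therefore
$$\sum_y\|H_y\|_2^2=\sum_\alpha e^{-4t|\alpha|}\hat h(\alpha)^2\sum_y\alpha(y)\ge\varepsilon/2 .$$
Also $\sum_y\|H_y\|_1\le\Lambda$, and
$$\|H_y\|_r^2\le\|\nabla_yT_th\|_2^2=\sum_\alpha\alpha(y)e^{-2t|\alpha|}\hat h(\alpha)^2\le w_h(y)/t .$$
Apply the inequality $H^2\le\kappa H+\kappa^{2-r}H^r$ with $\kappa=\varepsilon/(4\Lambda)$, and sum over $y$. Using $\sum_yw_h(y)\le1$, we get
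$$\varepsilon/4\le\kappa^{2-r}\,t^{-r/2}\,\big(\max_yw_h(y)\big)^{r/2-1}.$$
Since $r>2$, the lemma follows. ∎

### B.2 A popular label

**Lemma 7.** *For each $I\in[m]^d$, let $w_I\in\mathbb R_{\ge0}^Y$ have coordinate sum at most $1$. Let $\mathcal G\subseteq[m]^d$ have density at least $\varepsilon$. Suppose that:*

- *every $I\in\mathcal G$ has some $y$ with $w_I(y)\ge\tau$;*
- *if $I,I'\in\mathcal G$ differ in one coordinate and $w_I(y)\ge\tau$, then $w_{I'}(y)\ge\tau/4$.*

*Then $\|\mathbb E_Iw_I\|_2\ge\tau(\varepsilon\tau/8d)^d$.*

**Proof.** While some axis-parallel line contains a positive number of points of $\mathcal G$, but fewer than $\varepsilon m/2d$, delete those points. There are $dm^{d-1}$ lines, so a nonempty set $\mathcal G_0$ remains. Define
$$H_y=\{I\in\mathcal G_0:w_I(y)\ge\tau\},\qquad H_y^+=\{I\in\mathcal G_0:w_I(y)\ge\tau/4\}.$$
We have $\sum_y|H_y|\ge|\mathcal G_0|$ and $\sum_y|H_y^+|\le4|\mathcal G_0|/\tau$. So some nonempty $H_y$ satisfies $|H_y^+|\le4|H_y|/\tau$.

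By the Loomis–Whitney inequality, $H_y$ meets at least $|H_y|^{1-1/d}$ lines in some direction. Every point of $\mathcal G_0$ on those lines lies in $H_y^+$. Hence
$$\frac{\varepsilon m}{2d}\,|H_y|^{1-1/d}\le\frac4\tau\,|H_y| .$$
Thus $H_y$ has density at least $(\varepsilon\tau/8d)^d$, which gives the required bound on the coordinate $y$ of $\mathbb E_Iw_I$. ∎

### B.3 From interleaved sets to separated sets

Write $I<I'$ if $\max I<\min I'$. A *block system* $B$ is a sequence $B_1<\dots<B_d$ of $m$-element subsets of $[L]$. We write $I\sim B$ for a set containing one uniformly random element of each block.

The next lemma is a finite form of the stability of Hilbert space [KM81]. Related Ramsey arguments appear in [Kal07, ALMM19].

**Lemma 8.** *For all $d$ and $\zeta>0$ there are $m$, $L$ and a distribution over block systems with the following property. For any vectors $u_I$, indexed by the $d$-subsets of $[L]$, with norms at most $1$ and nonnegative inner products,*
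$$\mathbb E_B\big\|\mathbb E_{I\sim B}\,u_I\big\|^2\le\zeta+\sum_{I<I'}\langle u_I,u_{I'}\rangle .$$

**Proof.** Both sides are affine in the Gram matrix, which ranges over a compact convex set. By the minimax theorem, it suffices to find one suitable $B$ for each family of vectors.

Choose $m\ge2d/\zeta$ and $\beta=\zeta/(6d^2+4)$. Choose $M$ with $\sum_{j=2}^M1/j\ge\pi/\beta$.

A pair $(I,I')$ of disjoint $d$-sets has a *pattern* $P$, namely the set of positions that $I$ occupies in $I\cup I'$. Color each $2d$-set by the inner products for all patterns, rounded to multiples of $\beta$. For large $L$, Ramsey's theorem gives a homogeneous set $H$ of size $dm+2d+2M$. Inside $H$, every inner product with pattern $P$ is within $\beta$ of a number $c_P$.

Suppose that in $P$ an element of $I$ immediately precedes an element of $I'$, and let $P'$ be obtained by swapping them. Fix the other $2d-2$ elements in $H$, leaving room at that position for $a_1<b_1<\dots<a_M<b_M$. Let $x_k$ be the vector of $I$ completed by $a_k$, and $y_l$ the vector of $I'$ completed by $b_l$. The pattern is $P$ for $k<l$ and $P'$ for $k>l$. Hilbert's inequality gives
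$$\Big|\sum_{k\ne l}\frac{\langle x_k,y_l\rangle}{l-k}\Big|\le\pi M,\qquad\text{while}\qquad\sum_{k<l}\frac1{l-k}=M\sum_{j=2}^M\frac1j .$$
It follows that $|c_P-c_{P'}|\le3\beta$.

Every pattern is at most $d^2$ swaps from the pattern of $I<I'$. So every inner product of a disjoint pair in $H$ is at most $(3d^2+2)\beta+\sum_{I<I'}\langle u_I,u_{I'}\rangle$, and the first term equals $\zeta/2$.

Take any block system inside $H$. Two independent samples from it intersect with probability at most $d/m\le\zeta/2$. Expanding the squared norm finishes the proof. ∎

## C Construction of the Graph

Fix $R\ge2$ and $\varepsilon\in(0,1)$.

### C.1 Parameters

Let $\Phi$ be the Gaussian distribution function. Let $Z_d\in\mathbb R^R$ be $d^{-1/2}$ times a sum of $d$ independent copies of $(\Phi(\xi)\tanh z_r)_{r\in[R]}$, where $\xi,z_1,\dots,z_R$ are independent standard Gaussians.

As $d\to\infty$, $Z_d$ converges to a nondegenerate Gaussian. So there is $b>0$ such that, for all large $d$,
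$$\Pr[\text{two coordinates of }Z_d\text{ are within }2b]\le\varepsilon. \tag{2}$$

Choose the remaining parameters in this order.

1. Set $\Lambda=R^3/(b\varepsilon)$, and take $\tau$ from Lemma 6.
2. Take $d\ge2$ satisfying (2) and $2\Lambda/\sqrt d\le\tau/4$.
3. Set $p=\tau^2(\varepsilon\tau/8d)^{2d}$.
4. Take $m$, $L$ and the distribution of $B$ from Lemma 8 with $\zeta=\varepsilon p$.
5. Set $\eta=\varepsilon p/L^{2d}$.

None of these depends on the degree or the alphabets of the game. A *random* $I$ means $I\sim B$ for a random $B$.

### C.2 The gadget of a walk

Let $\Psi$ be a game in which every ball of radius $2L$ has a satisfying labeling. For $0\le j\le L$, let $\Omega(v,j)$ be the set of labelings of the ball of radius $L+j$ about $v$ that satisfy all edges inside it. Our graph has vertex set
$$\mathcal V=\{(v,j,A):\ 1\le j\le L,\ A:\Omega(v,j)\to[R]\}.$$
A permutation $\sigma$ of $[R]$ acts by $\sigma(v,j,A)=(v,j,\sigma\circ A)$.

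Take a random walk $v_0,\dots,v_L$ from a uniform left vertex, and write $\Omega_j=\Omega(v_j,j)$. The balls are nested, so restriction gives maps $\Omega_0\leftarrow\dots\leftarrow\Omega_L$. We write $\pi_i$ for restriction to level $i$, and abbreviate $(v_j,j,A)$ to $(j,A)$. The smallest ball contains the whole walk.

For $f:\Omega_j\to\mathbb R^R$, let $A_f(x)$ be the least index of a largest coordinate of $f(x)$. Let $\theta$ be uniform in $Q=[-b,b]^R$, and let $f+\theta$ denote the function $x\mapsto f(x)+\theta$.

The regions $\{\theta\in Q:A_{f+\theta}=A\}$ are polytopes cut out by the hyperplanes
$$f(x)_r+\theta_r=f(x)_{r'}+\theta_{r'}.$$
For almost every $f$ these hyperplanes are distinct. Two regions with a common facet then correspond to functions $A,A'$ that differ at exactly one point. Let $\mathrm{area}_f(A,A')$ be the area of that facet divided by the volume of $Q$, or $0$ if there is no such facet.

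Each $x$ contributes $\binom R2$ hyperplanes, each meeting $Q$ in area at most $\sqrt2(2b)^{R-1}$. So for every $x$,
$$\sum_{\{A,A'\}:\,A(x)\ne A'(x)}\mathrm{area}_f(A,A')\le R^2/b. \tag{3}$$

Take independent standard Gaussians $\xi_i$ and $z_{i,u,r}$, for $i\in[L]$, $u\in\Omega_i$ and $r\in[R]$. For nonempty $I\subseteq[L]$, define $f_I:\Omega_{\max I}\to\mathbb R^R$ by
$$f_I(x)_r=\frac1{\sqrt d}\sum_{i\in I}\Phi(\xi_i)\tanh\big(z_{i,\pi_i(x),r}\big).$$
The law of $f_I$ is absolutely continuous, because of the term $i=\max I$.

The gadget has three kinds of edges. For the last two, $I$ is random and $j=\max I$, and the stated capacities are averaged over $I,\xi,z,\theta$. Loops are discarded.

- **Ties** join $(j,A)$ to $(j+1,A\circ\pi_j)$, for all $1\le j<L$ and all $A$, with capacity $1/\varepsilon$.
- **Shift edges** join $(j,A_{f_I})$ to $(j,A_{f_I+\theta})$ with capacity $1/\varepsilon$.
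- **Facet edges** join each pair $(j,A),(j,A')$ with capacity $(b/R^2)\,\mathrm{area}_{f_I}(A,A')$.

The capacities on $\mathcal V$ are the gadget capacities averaged over the walk. For a function $F$ on $\mathcal V$, let $\mathrm{cap}(F)$ be the capacity of the edges whose endpoints receive different values.

Finally, define the random vertex $\Pi=(\max I,A_{f_I})$ and its *context* $\omega=(\text{walk},I,\xi)$.

**Proposition 9.**

1. *(Symmetry) Given $\omega$, the vertices $\Pi$ and $\sigma\Pi$ have the same law for every permutation $\sigma$.*
2. *(Completeness) Fix a walk and $x\in\Omega_L$, and let $\ell_x(j,A)=A(\pi_j(x))$. Then $\ell_x$ cuts capacity at most $2$ in the gadget of that walk, and $\ell_x(\Pi)$ is uniform on $[R]$.*
3. *(Soundness) If $\mathrm{val}(\Psi)\le\eta$, then every $F:\mathcal V\to\{0,1\}$ satisfies*
$$\mathbb E_\omega\mathrm{Var}\big(F(\Pi)\mid\omega\big)\le4\varepsilon\,(1+\mathrm{cap}(F)).$$

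Symmetry and the uniformity of $\ell_x(\Pi)$ hold because the coordinates $r$ are exchangeable and maxima are almost surely unique. The labeling $\ell_x$ cuts no tie. It cuts shift capacity at most $1$ by (2), and facet capacity at most $1$ by (3). It remains to prove soundness.

### C.3 Soundness within one gadget

Fix $F$ and a walk, and let $\mathrm{cap}_0$ be the capacity that $F$ cuts in this gadget. Define
$$G_j(f)=\mathbb E_\theta F(j,A_{f+\theta}),\qquad h_I(\xi,z)=G_{\max I}(f_I),\qquad\Lambda_I=\mathbb E\,\|\nabla G_{\max I}(f_I)\|_1 .$$

Changing the entry $f(x)_r$ translates only hyperplanes belonging to $x$, at speed at most $1$. Hence $G_j$ is Lipschitz, and almost everywhere
$$\|\nabla G_j(f)\|_1\le R\sum_{\{A,A'\}}\mathrm{area}_f(A,A')\,|F(j,A)-F(j,A')| .$$
The facet edges and the shift edges therefore give, respectively,
$$\mathbb E_I\Lambda_I\le\frac{R^3}b\,\mathrm{cap}_0=\varepsilon\Lambda\,\mathrm{cap}_0,\qquad\mathbb E\,|F(\Pi)-h_I|\le\varepsilon\,\mathrm{cap}_0. \tag{4}$$

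Group the variables $z_{i,u,r}$ into blocks according to $y=\pi_0(u)\in\Omega_0$. Put $w_I=w_{h_I}$ and $S=\sum_{I<I'}\langle w_I,w_{I'}\rangle$, the sum being over $d$-sets. We claim that
$$\mathbb E_{I,\xi}\mathrm{Var}_z\,F(\Pi)\le3\varepsilon+3\varepsilon\,\mathrm{cap}_0+S/p. \tag{5}$$

If a tie is cut, then $\mathrm{cap}_0\ge1/\varepsilon$ and (5) is trivial. So assume that no tie is cut. Then $G_{j+1}(f\circ\pi_j)=G_j(f)$ for all $j$ and $f$.

Call a $d$-set $I$ *good* if $\mathbb E_\xi\mathrm{Var}_z(h_I)\ge\varepsilon$ and $\Lambda_I\le\Lambda$.

**A good set has an influential label.** Let $\lambda=\nabla G_{\max I}(f_I)$, which exists almost surely. By the chain rule,
$$\Big|\frac{\partial h_I}{\partial z_{i,u,r}}\Big|\le\frac1{\sqrt d}\sum_{x:\,\pi_i(x)=u}|\lambda(x,r)|,\qquad\Big|\frac{\partial h_I}{\partial\xi_i}\Big|\le\frac{\|\lambda\|_1}{\sqrt d}.$$
Only the $d$ levels in $I$ contribute. Summing squares gives
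$$|\nabla_yh_I|\le\sum_{x:\,\pi_0(x)=y}\ \sum_r|\lambda(x,r)|,\qquad|\nabla_\xi h_I|\le\|\lambda\|_1 .$$
So Lemma 6 applies to every good $I$, and $\max_yw_I(y)\ge\tau$.

**Changing one level preserves the label.** Fix $i\in I$. The amplitude $a_i=\Phi(\xi_i)$ is uniform on $[0,1]$, and $|\partial h_I/\partial a_i|\le\|\lambda\|_1/\sqrt d$.

At $a_i=0$, the function $h_I$ equals $h_{I\setminus\{i\}}$. For $i=\max I$ this uses the ties. Integrating over $a_i\in[0,1]$ gives
$$\|h_I-h_{I\setminus\{i\}}\|_1\le\Lambda_I/\sqrt d .$$
If good sets $I,I'$ differ in one element, it follows that
$$\|h_I-h_{I'}\|_2^2\le\|h_I-h_{I'}\|_1\le2\Lambda/\sqrt d\le\tau/4 .$$
By (1), $w_I(y)\ge\tau$ then implies $w_{I'}(y)\ge\tau/4$.

**Counting good sets.** Apply Lemma 7 within each block system $B$. Either the good sets have density below $\varepsilon$, or $\|\mathbb E_{I\sim B}w_I\|^2\ge p$. In both cases,
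$$\Pr_{I\sim B}[I\text{ is good}]\le\varepsilon+\|\mathbb E_{I\sim B}w_I\|^2/p .$$
Lemma 8 now gives $\Pr[I\text{ is good}]\le2\varepsilon+S/p$.

For every $I$,
$$\mathbb E_\xi\mathrm{Var}_z(h_I)\le\varepsilon+\Lambda_I/\Lambda+\mathbf 1[I\text{ is good}].$$
Also, $[0,1]$-valued random variables satisfy $\mathrm{Var}\,X\le\mathrm{Var}\,Y+2\,\mathbb E|X-Y|$. Combining these bounds with (4) proves (5).

### C.4 Decoding a strategy

Fix $I<I'$ and let $j=\max I$. We show that $\mathbb E_{\text{walk}}\langle w_I,w_{I'}\rangle\le\mathrm{val}(\Psi)$.

The edge $v_jv_{j+1}$ is uniform. Given this edge, the earlier and later parts of the walk are independent random walks from its two endpoints.

The prover who receives $v_j$ samples the earlier part, which together with $F$ determines $h_I$. She chooses a pair $(i,u)$, with $i\in I$ and $u\in\Omega_i$, with probability
$$\sum_{\alpha\ne0}\hat h_I(\alpha)^2\,\frac{\alpha(i,u)}{|\alpha|},$$
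where $\alpha(i,u)$ is the degree of $\alpha$ in $z_{i,u,1},\dots,z_{i,u,R}$. She answers with the label that $u$ gives to $v_j$. With the remaining probability she answers arbitrarily.

The prover who receives $v_{j+1}$ samples the later part, which determines $h_{I'}$. He chooses $(i',u')$ in the same way and answers with the label that $u'$ gives to $v_{j+1}$. He does not need to know $\Omega_0$.

Given the whole walk, the two choices restrict to the same element of $\Omega_0$ with probability $\langle w_I,w_{I'}\rangle$. In that event both answers come from one satisfying labeling of a ball containing the edge, so the provers win. This proves the bound.

There are at most $L^{2d}$ pairs $I<I'$, so $\mathbb E[S]\le L^{2d}\eta=\varepsilon p$. Averaging (5) over the walk completes the proof of Proposition 9. ∎

## D Computation of the Integrality Gap

### D.1 The instance

Let $J$ have $n_0$ variables. Take a rational optimal LP solution $(p_i,p_C)$ with common denominator $R\ge2$.

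For each variable choose a map $g_i:[R]\to D$, and for each constraint a map $g_C$ from $[R]$ to tuples, sending the uniform distribution to $p_i$ and $p_C$ respectively. Since the marginals agree, the $i$-th component of $g_C$ equals $g_i\circ\sigma_{C,i}$ for some permutation $\sigma_{C,i}$.

Let $e_{\min}$ and $e_{\max}$ be the smallest and largest values of $e$ off the diagonal. Choose positive $\kappa$, then $\gamma<1$, then $\varepsilon$, so that
$$\mathrm{LP}(J)+2\kappa n_0e_{\max}<c,\qquad(1-\gamma)^2\,\mathrm{OPT}(J)\ge s,\qquad4\varepsilon n_0|D|\Big(1+\frac s{\kappa e_{\min}}\Big)\le\gamma^2 .$$
Build the graph of Section C for these $R$ and $\varepsilon$. The instance $J'$ has variables $(i,u)\in[n_0]\times\mathcal V$ and the following constraints.

- For each $C$ and each $u$, apply $\phi_C$ to $\big((i,\sigma_{C,i}u)\big)_{i\in C}$ with weight $w_C\Pr[\Pi=u]$.
- For each $i$ and each edge $uu'$, apply $e$ to $(i,u),(i,u')$ with weight $\kappa$ times the capacity of the edge.

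Constraints of weight zero are omitted. Note that $J'$ is an average, over walks, of local instances.

**Local completeness.** Fix a walk and $x\in\Omega_L$, and assign $g_i(\ell_x(u))$ to $(i,u)$. The copy of $C$ at $u$ receives the tuple $g_C(\ell_x(u))$. By Proposition 9(2), the local instance has cost at most
$$\mathrm{LP}(J)+2\kappa n_0e_{\max}<c. \tag{6}$$

**Soundness.** Suppose $\mathrm{val}(\Psi)\le\eta$ and some assignment $X$ has cost less than $s$. Each indicator $F_{i,a}(u)=\mathbf 1[X(i,u)=a]$ then has $\mathrm{cap}(F_{i,a})\le s/(\kappa e_{\min})$.

Let $y_i(\omega)$ be a most likely value of $X(i,\Pi)$ given $\omega$. Every probability vector $q$ satisfies $1-\max_aq_a\le\sum_aq_a(1-q_a)$. So Proposition 9(3) gives
$$\mathbb E_\omega\sum_i\Pr[X(i,\Pi)\ne y_i(\omega)\mid\omega]\le\sum_{i,a}\mathbb E_\omega\mathrm{Var}(F_{i,a}(\Pi)\mid\omega)\le\gamma^2 .$$
With probability at least $1-\gamma$ over $\omega$, the sum on the left is at most $\gamma$.

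For such $\omega$, symmetry and a union bound show that the random copy of each constraint $C$ receives the tuple $(y_i(\omega))_{i\in C}$ with probability at least $1-\gamma$. But $y(\omega)$ is an assignment to $J$. Hence $X$ costs at least $(1-\gamma)^2\mathrm{OPT}(J)\ge s$, a contradiction.

**Size and weights.** For bounded degree and alphabets, both $|\mathcal V|$ and the number of walks are linear in the size of $\Psi$. The local instances have bounded size and come from a fixed finite list.

Round each positive weight in this list up to a rational, closely enough that (6) still holds. This preserves soundness, and the list can be built into the reduction.

### D.2 Proof of Theorem 1

For part (b), start from Lemma 4. If some ball of radius $2L$ is unsatisfiable, the formula is unsatisfiable and we output $J$. Otherwise we output $J'$.

A satisfying labeling of $\Psi$ gives cost at most $c$ by (6), and soundness was shown above. Under ETH, formulas of size $m$ cannot be decided in time $2^{o(m)}$ [IPZ01]. This gives the stated time bound.

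For part (a), start from Lemma 5. The Lasserre solution restricts to a distribution on satisfying labelings of each ball of radius $2L$, so the construction applies and $\mathrm{OPT}(J')\ge s$.

View the variable $(i,(v,j,A))$ as the function $x\mapsto g_i(A(x))$ of the labels in its ball, extended arbitrarily to labelings that violate an edge. If balls have at most $\beta$ vertices, substituting these functions gives a Lasserre solution for $J'$ with $\lfloor\lfloor\delta_1N\rfloor/\beta\rfloor$ rounds.

The local instance of a walk depends only on its largest ball, where the solution is a distribution on $\Omega_L$. So the cost is at most $c$ by (6). Finally, $J'$ has $O(N)$ variables, and padding with unconstrained variables gives every large $n$. ∎

### D.3 Proof of Corollary 2

Use the graph of Section C with $R=2$ and the game of Lemma 5, padded to $n$ vertices. As above, each vertex $u=(v,j,A)$ defines a function $\ell(u)=A(x)$ of the labels in its ball. Give the padding vertices a constant function. For a small $\iota>0$, set
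$$\mathrm{dist}(u,u')=\tilde{\mathbb E}\big[(\ell(u)-\ell(u'))^2\big]+\iota\,\mathbf 1[u\ne u'].$$
This is a squared Euclidean distance. On any $\delta n$ points it is a nonnegative combination of cuts, and so it is an $\ell_1$ metric there. By Proposition 9(2), the capacity-weighted sum of distances is at most $3$ when $\iota$ is small. Also $\mathrm{dist}(\Pi,\sigma\Pi)\ge1$, where $\sigma$ swaps the two labels.

Suppose an $\ell_1$ metric $\mathrm{dist}'$ satisfies $\mathrm{dist}\le\mathrm{dist}'\le C\cdot\mathrm{dist}$. Write it as a weighted sum of cuts. Take each cut an independent Poisson number of times, with mean equal to its weight, and let $F$ be the sum of the indicators modulo $2$. Then
$$\Pr[F(u)\ne F(u')]=\tfrac12\big(1-e^{-2\,\mathrm{dist}'(u,u')}\big).$$
So $\mathbb E\,\mathrm{cap}(F)\le3C$ and $\Pr[F(\Pi)\ne F(\sigma\Pi)]\ge0.4$.

By symmetry, the latter probability is at most $4\,\mathbb E\,\mathrm{Var}(F(\Pi)\mid\omega,F)$. Proposition 9(3) gives $0.1\le4\varepsilon(1+3C)$, which is false for small $\varepsilon$. ∎

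## E A Limit for MAXIMUM CUT

We prove Theorem 3. Each function chooses a location in the system, its *anchor*, in such a way that close functions usually choose the same one. It is then evaluated on a local assignment sampled at its anchor. Entropy inequalities were related to edge expansion, for factors of i.i.d. processes, in [CHV20].

### E.1 Choosing an anchor

Under the tree distribution, *two subtrees with no common variable are independent*. Indeed, some constraint lies between them and meets their branches in two different variables. Those variables are independent, and each branch is sampled from its own variable.

Let $f$ be a $\pm1$-valued function on a tree $T$. Start with the variables as singleton components, and insert the constraints in a uniformly random order. Inserting $c$ merges several components, its *children*, into a new component $K_c$. Any two components that ever appear are nested or disjoint.

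Let $M_f(K)=I(f;x_K)$ be the mutual information, in bits, between $f$ and the variables of $K$. For disjoint components, independence gives $M_f(K)+M_f(K')\le1$. So the components with $M_f>\frac12$ form a chain.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $[0,0.6]$ and $1$ on $[0.7,1]$. For variables $v$, constraints $c$ and an extra symbol $*$, put
$$a_f(v)=\psi(M_f(\{v\})),\qquad a_f(c)=\psi(M_f(K_c))-\sum_{K\text{ child of }c}\psi(M_f(K)),\qquad a_f(*)=1-\psi(H(f)).$$
At most one child contributes to the sum, so these numbers are nonnegative. By telescoping they sum to $1$. Let $\bar a_f$ be their average over the order. Note that $\bar a_{-f}=\bar a_f$.

Enlarging $T$ does not change $\bar a_f$. A component $K$ of the larger tree meets $T$ in a component of $T$ or not at all. The Markov property and the independence above give $M_f(K)=M_f(K\cap T)$. For a constraint outside $T$, at most one child meets $T$, so the constraint receives no mass. Neither does a variable outside $T$.

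**Lemma 10.** *If $\Pr[f\ne g]=\varepsilon_0$, then $\|\bar a_f-\bar a_g\|_1=O(h)$, where $h$ is the binary entropy of $\varepsilon_0$.*

**Proof.** We may assume $h\le0.05$ and fix the order. By the chain rule,
$$M_f(K)-M_g(K)=I(f;x_K\mid g)-I(g;x_K\mid f). \tag{7}$$
Both terms on the right lie in $[0,h]$ and are nondecreasing in $K$.

Let $K_1\subset\dots\subset K_k$ be the chain on which $M_f>\frac12$. Off this chain, both $\psi(M_f)$ and $\psi(M_g)$ vanish. The mass at the creation of $K_1$, and the mass at $*$, each differ between $f$ and $g$ by at most $\|\psi'\|_\infty h$.

The remaining masses are increments along the chain. Writing $\Delta$ for such an increment,
$$|\Delta\psi(M_f)-\Delta\psi(M_g)|\le\|\psi'\|_\infty\,|\Delta(M_f-M_g)|+\|\psi''\|_\infty\,h\,\Delta M_f .$$
By (7), $\sum|\Delta(M_f-M_g)|\le2h$. Also $\sum\Delta M_f\le1$. Summing proves the lemma. ∎

### E.2 Rounding

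We may discard isolated vertices of $H$. All balls of radius $r$ containing $S_u$ lie in one ball of radius $2r$, which is a tree. So $\bar a_{f_u}$ is well defined. Apart from $*$, it is supported on the smallest subtree containing $S_u$.

By correlated sampling [KT02], choose anchors $z_u\sim\bar a_{f_u}$ jointly, so that
$$\Pr[z_u\ne z_{u'}]\le\|\bar a_{f_u}-\bar a_{f_{u'}}\|_1 .$$
Independently, for each variable or constraint $z$, sample an assignment $x^z$ from the tree distribution on the ball of radius $2r$ about a variable of $z$.

If $z_u\ne*$, the ball of $z_u$ contains $S_u$, and we put $u$ on side $f_u(x^{z_u})$. If $z_u=*$, we use the more likely value of $f_u$. In that case $H(f_u)<0.7$, so this value has probability more than $0.8$.

Consider an edge with $\Pr[f_u=f_{u'}]=\varepsilon_0$, and let $h$ be the binary entropy of $\varepsilon_0$.

- By Lemma 10 applied to $f_u$ and $-f_{u'}$, the anchors differ with probability $O(h)$.
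- Given a common anchor other than $*$, the edge is uncut with probability $\varepsilon_0$.
- If both anchors are $*$, the edge can be uncut only when $\varepsilon_0\ge0.6$.

So the edge is uncut with probability $O(h+\varepsilon_0)$. Averaging over edges and using concavity of the entropy proves Theorem 3. ∎

The value bound in Lemma 5 holds on any $q$-regular bipartite graph, including graphs of arbitrarily large girth. Viewing its left vertices as constraints gives a pairwise independent system.

Theorem 3 therefore applies to any reduction from bounded-degree games to MAXIMUM CUT whose completeness $1-\varepsilon$ holds gadget by gadget on bounded balls, as in (6). On some games of arbitrarily small value, such a reduction outputs a graph with a cut of value $1-O(\varepsilon\log(1/\varepsilon))$.
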